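\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm d}
\newcommand{\pd}{\partial}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\VV}{\mathsf V}
\newcommand{\OO}{\mathsf O}
\newcommand{\oo}{\mathsf o}
\newcommand{\Op}{\mathsf O_p}
\newcommand{\op}{\mathsf o_p}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\by}{\mathbf y}
\newcommand{\bk}{{\boldsymbol\kappa}}
\newcommand{\bb}{{\boldsymbol\beta}}
\newcommand{\FF}{\mathcal F}
\newcommand{\JJ}{\mathcal J}
\newcommand{\KK}{\mathcal K}
\newcommand{\RR}{\mathcal R}
\allowdisplaybreaks
\title{\textbf{The sharp noise threshold for estimating linear parabolic SPDEs in two space dimensions with unknown damping factors}}
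\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how small the noise of a linear parabolic stochastic partial differential equation on the unit square can be if its parameters are to be estimated from $N$ times and an $M_1\times M_2$ grid, the initial value being unknown. Earlier results require the noise level $\epsilon$ to exceed a power of $1/N$. We show that the threshold is $\log(1/\epsilon)=2\pi\theta_2M_1M_2N$, where $\theta_2$ is the diffusivity. For $\log(1/\epsilon)$ below the threshold, we first estimate the damping, diffusive and advective parameters at rates that do not depend on $\epsilon$, for every positive damping parameter and every square integrable initial value. We next obtain asymptotically normal estimators of all four coefficients at the rate $1/\epsilon$, unless the initial value lies in an eigenspace. We then prove that beyond the threshold the initial value can conceal the noise. The damping parameter can no longer be estimated at the parametric rate, and if $M_1$ and $M_2$ are coprime, no parameter has a uniformly consistent estimator.

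\begin{center}\textbf{Keywords and phrases}\end{center}
Aliasing, damping parameter, high frequency spatio-temporal data, minimax lower bound, small noise, stochastic partial differential equations, unknown initial value
\end{abstract}

\section{Introduction}
Linear parabolic stochastic partial differential equations (SPDEs) describe quantities that are diffused and transported under random forcing, such as sea surface temperature anomalies \cite{PO}. When the forcing is weak, the observed field is close to the solution of a deterministic equation. This helps in estimating the drift. It also makes the noise harder to see, because the deterministic solution depends on an unknown initial value with infinitely many degrees of freedom.

On $D=(0,1)^2$ we study
\begin{equation}\label{spde}
\dd X_t=-A_\theta X_t\,\dd t+\epsilon\,\dd W_t^Q,\qquad
-A_\theta=\theta_2(\pd_y^2+\pd_z^2)+\theta_1\pd_y+\eta_1\pd_z+\theta_0,
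\end{equation}
for $t\in[0,1]$, with Dirichlet boundary conditions and a deterministic initial value $X_0$. The noise is
\begin{equation*}
W_t^Q=\sum_{l\in\mathbb N^2}\mu_l^{-\alpha/2}e_l\,w_l(t),\qquad \mu_l=\pi^2|l|^2+\mu_0,
\end{equation*}
where the $e_l$ are the eigenfunctions of $A_\theta$ and the $w_l$ are independent standard Wiener processes. The noise level $\epsilon\in(0,1)$ is known. The coefficients $\theta=(\theta_0,\theta_1,\eta_1,\theta_2)$, the damping parameter $\alpha>0$, the shift $\mu_0$ and the function $X_0$ are unknown. The field is observed at $N$ equidistant times on a regular $M_1\times M_2$ grid.

For high frequency inference in one space dimension, see Bibinger and Trabs \cite{BT}, Hildebrandt and Trabs \cite{HT}, who also proved lower bounds, and Kaino and Uchida \cite{KU}, who treated small noise. Bossert \cite{Bos} and Tonaki \textit{et al}.\ \cite{TKUdamp} estimated the damping parameter in higher dimensions at a fixed noise level. Small noise asymptotics for \eqref{spde} with known $\alpha$ were developed in \cite{TKU24,TKU26}.

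The closest work is that of Tonaki \textit{et al}.\ \cite{TKU}, in which the noise is small and $\alpha\in(0,3)$ is unknown. They thin the grid to $m\asymp N$ points and assume, for some $\alpha_0\in(0,3)$, that
\begin{equation}\label{oldB}
\|A_\theta^{(1+\alpha_0)/2}X_0\|<\infty,\qquad \frac{\log N}{\epsilon^2N^{1+\alpha_0-\alpha}}\to0 .
\end{equation}
Their Theorem 3.1 estimates $\alpha$ at a rate $R\le\sqrt{mN}\,(1\wedge\epsilon^2N^{\alpha_0-\alpha})$, and their Theorem 3.2 estimates $(\theta_1,\eta_1,\theta_2)$ at the rate $R/\log N$. Their Theorem 3.3 gives asymptotically normal estimators of $(\theta_0,\mu_0)$ under three further groups of balance conditions. Condition \eqref{oldB} keeps the initial value from dominating the quadratic variations, and it forces $\epsilon\ge N^{-2}$ for large $N$.

In this paper, we find the sharp replacement for \eqref{oldB}. Let $\theta_2^*$ be the true diffusivity and put
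\begin{equation*}
\gamma_N=\frac{\log(1/\epsilon)}{2\pi\theta_2^*M_1M_2N}.
\end{equation*}
Suppose that $\gamma_N\to\gamma$, and that $M_1\asymp M_2\gtrsim\sqrt N$ grow at most polynomially in $N$.
\begin{itemize}
\item If $\gamma<1$, then for every $\alpha>0$ and $X_0\in L^2(D)$ we estimate $\alpha$ at the rate $\sqrt{mN}\log N$, $(\theta_1,\eta_1,\theta_2)$ at the rate $\sqrt{mN}$, and $\mu_0$ at the rate $\sqrt N$. If $X_0$ is neither zero nor an eigenfunction, the whole vector $\theta$ has an asymptotically normal estimator with rate $1/\epsilon$.
\item If $\gamma>1$, the rate for $\alpha$ cannot exceed $(M_1N)^{1/2+\oo(1)}$, even if $X_0$ is known up to an arbitrarily small smooth perturbation. If in addition $M_1$ and $M_2$ are coprime, $\alpha$ cannot be estimated consistently over such perturbations.
\end{itemize}
On grids with $M_1\asymp M_2\asymp\sqrt N$, the rate $\sqrt{mN}\log N$ for $\alpha$ is attainable if and only if $\gamma<1$. The admissible noise levels thus extend from $N^{-2}$ to $\exp(-cN^2)$, with the exact constant $c$. To our knowledge, no such threshold has been obtained before for a discretely observed SPDE.

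Our estimators use the first part of the record to forecast the deterministic solution over the second part. The forecast must be accurate to order $\epsilon$, which no preliminary estimator of $\theta$ can guarantee for all $X_0$. We therefore minimize each quadratic variation over $\theta$. The main step shows that this changes the normalized statistic by only a power of $\log N$, however small $\epsilon$ is.

Several ingredients come from elsewhere. The aliasing of sine modes on a grid appears in \cite{HT}. Separating aliased modes by a Vandermonde system in time is the basic idea of dynamical sampling \cite{ADK,AGH}; see also \cite{DZ}. Annihilating filters go back to Prony, and Katz \textit{et al}.\ \cite{KBG} analyze them for deterministic parabolic equations. Higher order quadratic variations are due to Istas and Lang \cite{IL}, and the gain of a logarithm from a known scale is familiar for fractional Brownian motion \cite{Coe}. Our covering argument rests on Warren's bound \cite{War}; related estimates are in \cite{ZK}.

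Section \ref{sec2} describes the model and the observations. Section \ref{sec3} defines the estimators and states the upper and lower bounds. Section \ref{sec4} contains the proofs.

\section{Preliminaries}\label{sec2}

\subsection{Eigenfunctions and eigenvalues}
Write $\by=(y,z)$, $\bk=(\kappa,\eta)=(\theta_1,\eta_1)/\theta_2$ and $s_l(\by)=2\sin(\pi l_1y)\sin(\pi l_2z)$. The eigenpairs of $A_\theta$ are
\begin{equation*}
e_l(\by)=\ee^{-\bk\cdot\by/2}s_l(\by),\qquad \lambda_l=\theta_2\bigl(\pi^2|l|^2+|\bk|^2/4\bigr)-\theta_0,\qquad l\in\mathbb N^2 .
\end{equation*}
The $e_l$ form an orthonormal basis for $\langle f,g\rangle=\int_Dfg\,\ee^{\bk\cdot\by}\dd\by$, whose norm is $\|\cdot\|$. We add an index $\theta$ when the parameter needs to be shown. The parameter space $\Xi_\theta$ is a compact subset of $\{\theta_2>0,\ \lambda_{1,1}>0\}$. Hence $\lambda_l\asymp|l|^2$ uniformly on $\Xi_\theta$.

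\subsection{Driving noise and mild solution}
The parameters $\alpha$ and $\mu_0$ range over compact intervals in $(0,\infty)$ and $(-2\pi^2,\infty)$, and $\overline\alpha$ is the largest admissible $\alpha$. The true value $\vartheta^*=(\theta^*,\alpha^*,\mu_0^*)$ is an interior point. Of the initial value we assume only $X_0\in L^2(D)$. The mild solution is $X=u+\epsilon Z$, where
\begin{equation*}
u_t=\sum_l\ee^{-\lambda_lt}\langle X_0,e_l\rangle e_l,\qquad
Z_t=\sum_l\mu_l^{-\alpha/2}\zeta_l(t)e_l,\qquad
\zeta_l(t)=\int_0^t\ee^{-\lambda_l(t-s)}\dd w_l(s).
\end{equation*}

\subsection{Observations}
Let $\Delta=1/N$ and $t_i=i\Delta$. Let $\mathbb K=\{1,\dots,M_1-1\}\times\{1,\dots,M_2-1\}$ and $\mathbb G=\{(k_1/M_1,k_2/M_2):k\in\mathbb K\}$. An \emph{array} is a real family $f=(f_i(\by))_{1\le i\le N,\,\by\in\mathbb G}$. We identify $X$, $u$ and $Z$ with their arrays of values at the points $(t_i,\by)$, and the data are the array $X$. Put $\nu=M_1M_2N$. All limits are taken as $N\to\infty$, with $M_1$, $M_2$ and $\epsilon$ depending on $N$. Our condition on the grid is the following.
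\begin{description}
\item[{[G]}] $M_1\asymp M_2$ and $\sqrt N\lesssim M_1\lesssim N^C$ for some $C$.
\end{description}

Fix $b\in(0,1/2)$. The thinned grid $\mathbb T$ is the part in $[b,1-b]^2$ of a rectangular subgrid of $\mathbb G$ with meshes $\delta_1,\delta_2\asymp N^{-1/2}$. It has $m\asymp N$ points. We write $\delta=\delta_1$.

\subsection{Aliasing}
For $k\in\mathbb K$, define
\begin{equation*}
\FF_k^{\bk}f_i=\frac1{M_1M_2}\sum_{\by\in\mathbb G}f_i(\by)\,\ee^{\bk\cdot\by/2}s_k(\by).
\end{equation*}
Discrete orthogonality of the sines gives $f_i=\sum_{k\in\mathbb K}(\FF_k^\bk f_i)e_k$ on $\mathbb G$. The \emph{aliases} of $k$ are the distinct points
\begin{equation*}
\bigl(|k_1+2M_1j_1|,\ |k_2+2M_2j_2|\bigr),\qquad (j_1,j_2)\in\mathbb Z^2 .
\end{equation*}
We list them in order of nondecreasing norm as $l(k,1)=k,\ l(k,2),\dots$, and set $q_{k,j}=\exp(-\lambda_{l(k,j)}\Delta)$. The ordering does not depend on $\theta$. On $\mathbb G$ we have $e_l=\pm e_k$ if $l$ is an alias of $k$, and $e_l=0$ if $l$ is not an alias of any $k$. At the true parameter, therefore,
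\begin{equation}\label{alias}
\FF_k^\bk u_i=\sum_{j\ge1}\pm\langle X_0,e_{l(k,j)}\rangle q_{k,j}^i,\qquad
\FF_k^\bk Z_i=\sum_{j\ge1}\pm\mu_{l(k,j)}^{-\alpha/2}\zeta_{l(k,j)}(t_i).
\end{equation}

\subsection{Some notation}
For a sequence $(a_i)$, let $Ba_i=a_{i-1}$ and $\nabla=1-B$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm and $\|\cdot\|_{\mathrm{op}}$ for the spectral norm. The relation $a\lesssim a'$ means $a\le Ca'$, and $a\asymp a'$ means $a\lesssim a'\lesssim a$. The constants $c,C>0$ do not depend on $N$, and $L_N$ denotes a power of $\log N$. All three may change from line to line.

\section{Main results}\label{sec3}
Choose $\tau_N$ with $1/\log N\le\tau_N\to\tau\in[0,1)$, and set
\begin{equation*}
J=\lceil\tau_NN\rceil,\qquad i_0=J+\lceil N/\log N\rceil,\qquad I=\{i_0+1,\dots,N\}.
\end{equation*}
We make the forecast from the first $J$ times and estimate on $I$. Condition \eqref{oldB} is replaced by the following.
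\begin{description}
\item[{[T]}] $\limsup_{N\to\infty}\gamma_N/\tau_N^2<1$.
\end{description}
Whenever $\limsup\gamma_N<1$, [T] holds for a constant $\tau_N$ close enough to $1$. If $\log(1/\epsilon)=\oo(\nu/\log^2N)$, it holds for $\tau_N=1/\log N$, and then $\tau=0$.

For $\theta\in\Xi_\theta$ and $k\in\mathbb K$, define the polynomials
\begin{equation*}
\Psi_k^\theta(x)=\prod_{j=2}^J(1-q_{k,j}x),\qquad \Phi_k^\theta(x)=(1-q_{k,1}x)\Psi_k^\theta(x).
\end{equation*}
The \emph{forecast} of an array $f$ is the array $(\Pi_\theta f)_i=\sum_{k\in\mathbb K}\widetilde a_{k,i}e_k^\theta$, where
\begin{equation}\label{forecast}
\widetilde a_{k,i}=\FF_k^\bk f_i\quad(1\le i\le J),\qquad \Phi_k^\theta(B)\widetilde a_{k,i}=0\quad(J<i\le N).
\end{equation}
For a linear map $T$ from arrays to a Euclidean space, we put
\begin{equation*}
S(T)=\min_{\theta\in\Xi_\theta}\bigl|T(X-\Pi_\theta X)\bigr|^2 .
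\end{equation*}
Only the minimum value is used, and we make no claim about the minimizer. If a formula below fails to define a point of the parameter space, the estimator is given an arbitrary admissible value. The proofs show that the probability of this tends to zero.

\subsection{Estimation of $\alpha$, $\theta_1$, $\eta_1$ and $\theta_2$}
Fix an integer $p>3+\overline\alpha/2$. For $h\in\{1,2\}$, let $D_h$ be the $p$th power of the difference operator
\begin{equation*}
f(y,z)\mapsto 2f(y,z)-f(y+h\delta,z)-f(y-h\delta,z).
\end{equation*}
With $b'=(1-2b)/4$, let $\mathbb W=\mathbb T\cap[b+b',b+2b']^2$, $v_1=\delta_1\lfloor b'/\delta_1\rfloor$ and $v_2=\delta_2\lfloor b'/\delta_2\rfloor$. Let $T_1f,\dots,T_5f$ be the vectors indexed by $(i,\by)\in I\times\mathbb W$ with respective entries
\begin{equation*}
D_1f_i(\by),\quad D_2f_i(\by),\quad \nabla D_1f_i(\by),\quad D_1f_i(y+v_1,z),\quad D_1f_i(y,z+v_2),
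\end{equation*}
and let $S_j=S(T_j)$. For $0<\alpha<2p$ and $x\ge0$, put
\begin{equation*}
\phi(\alpha,x)=\frac1{8\pi^2}\int_{\mathbb R^2}\frac{(2-2\cos\omega_1)^{2p}}{|\omega|^{2+2\alpha}}\ee^{-x|\omega|^2}\dd\omega,\qquad
\varrho(\alpha,x)=2-\frac{2\phi(\alpha,x)}{\phi(\alpha,0)} .
\end{equation*}
For $x>0$ the function $\varrho$ is smooth and $\pd_x\varrho>0$. We define $\widetilde\alpha$, $\widehat\bk=(\widehat\kappa,\widehat\eta)$ and $\widehat\theta_2$ by
\begin{equation*}
\widetilde\alpha=\frac{\log(S_2/S_1)}{\log4},\quad
\widehat\kappa=\frac{\log(S_1/S_4)}{v_1},\quad
\widehat\eta=\frac{\log(S_1/S_5)}{v_2},\quad
\varrho\Bigl(\widetilde\alpha,\frac{\widehat\theta_2\Delta}{\delta^2}\Bigr)=\frac{S_3}{S_1}.
\end{equation*}
With $H(\bk)=|I|\sum_{\by\in\mathbb W}\ee^{-\bk\cdot\by}$, we then set
\begin{equation}\label{alphahat}
(\widehat\theta_1,\widehat\eta_1)=\widehat\theta_2\widehat\bk,\qquad
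\widehat\alpha=\frac1{2\log\delta}\log\frac{\widehat\theta_2S_1}{\epsilon^2H(\widehat\bk)\phi(\widetilde\alpha,0)} .
\end{equation}

\begin{thm}\label{th1}
Under [G] and [T],
\begin{equation*}
\sqrt{mN}\,\Bigl((\widehat\alpha-\alpha^*)\log N,\ \widehat\theta_1-\theta_1^*,\ \widehat\eta_1-\eta_1^*,\ \widehat\theta_2-\theta_2^*\Bigr)=\Op(1).
\end{equation*}
This holds uniformly for $X_0$ in bounded subsets of $L^2(D)$ and for true values in a neighborhood of $\vartheta^*$.
\end{thm}

\subsection{Estimation of $\theta_0$ and $\mu_0$}
Let $T_\bk f=(\sqrt N\,\nabla\FF_{1,1}^\bk f_i)_{i\in I}$, and let $\overline\bk$ be a point of $N^{-1}\mathbb Z^2$ nearest to $\widehat\bk$. We correct for the aliases of the mode $(1,1)$ by
\begin{equation*}
\mathfrak b_N(\alpha,\theta_2)=N\sum_{l}\frac{1-\exp(-\theta_2\pi^2|l|^2\Delta)}{\theta_2(\pi|l|)^{2+2\alpha}},
\end{equation*}
where $l$ runs over the aliases of $(1,1)$ other than $(1,1)$ itself. Define
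\begin{equation*}
\widehat\sigma^2=\frac{S(T_{\overline\bk})}{\epsilon^2|I|}-\mathfrak b_N(\widehat\alpha,\widehat\theta_2),\qquad
\widehat\mu_0=(\widehat\sigma^2)^{-1/\widehat\alpha}-2\pi^2,\qquad \widehat\mu_k=\pi^2|k|^2+\widehat\mu_0 .
\end{equation*}

Now suppose that $\epsilon\to0$, and fix a finite set $\KK\subset\mathbb N^2$. Split $I$ into blocks $I_1,\dots,I_n$ of consecutive integers whose lengths differ by at most one, where $n\to\infty$, $n\le\log N$ and $n^2\epsilon\to0$. Our contrast function is
\begin{equation*}
V(\theta)=\sum_{k\in\KK}\widehat\mu_k^{\,\widehat\alpha}\sum_{j=1}^n\frac N{|I_j|}\Bigl(\sum_{i\in I_j}\iota_{k,i}(\theta;X)\Bigr)^2,\qquad
\iota_{k,i}(\theta;f)=\frac{\Phi_k^\theta(B)\FF_k^\bk f_i}{\Psi_k^\theta(1)} .
\end{equation*}
Let $\widehat\theta=(\widehat\theta_0,\widehat\theta_1,\widehat\eta_1,\widehat\theta_2)$, where $\widehat\theta_0$ minimizes $V$ within $\Xi_\theta$ with the other three coordinates held at their estimates. Let $\check\theta$ minimize $V$ over $\{\theta\in\Xi_\theta:|\theta-\widehat\theta|\le(\epsilon+1/N)^{1/2}\}$. At the true parameter, put
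\begin{gather*}
\bb_k(t)=\bigl(\langle u_t,e_k\rangle,\ \langle\pd_yu_t,e_k\rangle,\ \langle\pd_zu_t,e_k\rangle,\ \langle(\pd_y^2+\pd_z^2)u_t,e_k\rangle\bigr)^{\mathsf T},\\
\JJ=\sum_{k\in\KK}\mu_k^\alpha\int_\tau^1\bb_k(t)\bb_k(t)^{\mathsf T}\dd t,\qquad
\upsilon=\frac{2\mu_{1,1}^2}{(1-\tau)\alpha^2}.
\end{gather*}
The upper left entry of $\JJ$ is $\JJ_{00}=\sum_{k\in\KK}\mu_k^\alpha\langle X_0,e_k\rangle^2\int_\tau^1\ee^{-2\lambda_kt}\dd t$.

\begin{thm}\label{th2}
Assume [G], [T] and $\epsilon\to0$.
\begin{enumerate}
\item[(1)] $\sqrt N(\widehat\mu_0-\mu_0^*)\dto\mathrm N(0,\upsilon)$.
\item[(2)] If $\langle X_0,e_k\rangle\ne0$ for some $k\in\KK$, then $\widehat\theta_0-\theta_0^*=\Op(\epsilon+1/N)$. If also $\epsilon N\to\infty$, then
\begin{equation*}
\bigl(\epsilon^{-1}(\widehat\theta_0-\theta_0^*),\ \sqrt N(\widehat\mu_0-\mu_0^*)\bigr)\dto\mathrm N\bigl(0,\operatorname{diag}(\JJ_{00}^{-1},\upsilon)\bigr).
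\end{equation*}
\item[(3)] If $X_0$ is neither zero nor an eigenfunction of $A_{\theta^*}$, then $\JJ$ is positive definite for all sufficiently large $\KK$. Whenever $\JJ$ is positive definite,
\begin{equation*}
\bigl(\epsilon^{-1}(\check\theta-\theta^*),\ \sqrt N(\widehat\mu_0-\mu_0^*)\bigr)\dto\mathrm N\bigl(0,\operatorname{diag}(\JJ^{-1},\upsilon)\bigr).
\end{equation*}
\end{enumerate}
\end{thm}

The setting of \cite{TKU} allows grids that violate [G]. At the noise levels considered there, no forecast is needed and these grids are covered too.

\begin{prop}\label{prop}
In place of [G] and [T], assume $M_1\wedge M_2\gtrsim\sqrt N$ and $\epsilon\ge N^{-2}$. Take $\tau_N=1/\log N$, put $\Pi_\theta=0$ in $S_1,\dots,S_5$, and put $\Psi_k^\theta=1$ in $V$. Replace $S(T_{\overline\bk})$ by the squared distance from $T_{\overline\bk}X$ to the space of vectors that are polynomials in $i$ of degree at most $8$ on each of $\lceil N^{1/3}\rceil$ nearly equal blocks of $I$. Then the conclusions of Theorems \ref{th1} and \ref{th2} hold with $\tau=0$.
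\end{prop}

\begin{rmk}
\begin{itemize}
\item[(i)] The hypotheses of Theorems 3.1--3.3 in \cite{TKU} imply those of Proposition \ref{prop}. The rates for $\alpha$, $\theta_1$, $\eta_1$ and $\theta_2$ exceed theirs by a factor of at least $\log N$. The gain is a power of $N$ when $\alpha>2$.
\item[(ii)] Of the conditions [C1]--[C3] in \cite{TKU}, part (2) of Theorem \ref{th2} retains only $\epsilon N\to\infty$, which follows from their [C1]-(iii). For $\tau=0$, their asymptotic variance for $\theta_0$ is the reciprocal of one term of $\JJ_{00}$. For $\mu_0$, their rate is at most $\sqrt N$ and their variance is at least $\upsilon$.
\item[(iii)] A remark in \cite{TKU} uses two modes to estimate all of $\theta$ at the rate $1/\epsilon$ under [C1]--[C3], so with $1/\epsilon=\oo(N)$. In part (3) the rate $1/\epsilon$ may be exponential in the number of observations.
\end{itemize}
\end{rmk}

\subsection{Lower bounds}
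Fix $X_0\in L^2(D)$, an arbitrarily large $s\ge0$ and an arbitrarily small $\rho>0$. Let $\mathcal B_\theta$ be the set of initial values $X_0+\varphi$, where $\varphi$ is a finite linear combination of the $e_l^\theta$ that vanishes on $\mathbb G$ and satisfies $\|A_\theta^s\varphi\|\le\rho$. Since $\varphi$ vanishes on $\mathbb G$, observations at time $0$ would not affect what follows. For an alternative $\vartheta'=(\theta',\alpha',\mu_0')$, define
\begin{equation*}
\RR_N(\vartheta')=\inf_{\mathsf t}\Bigl\{\sup_{\mathcal B_{\theta^*}}\PP_{\vartheta^*}(\mathsf t=1)+\sup_{\mathcal B_{\theta'}}\PP_{\vartheta'}(\mathsf t=0)\Bigr\},
\end{equation*}
where the infimum is over all tests based on the data. Consider a coordinate in which $\vartheta^*$ and $\vartheta'$ differ. Every estimator of it errs by at least half the difference with worst case probability at least $\RR_N(\vartheta')/2$.

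We use two families of alternatives:
\begin{equation*}
\vartheta_h^{\mathrm{damp}}=\Bigl(\theta^*,\ \alpha^*+\frac h{\log N},\ \mu_0^*\Bigr),\qquad
\vartheta_h^{\mathrm{coef}}=\bigl((1+h)\theta^*+(h\lambda,0,0,0),\ \alpha^*,\ \mu_0^*\bigr).
\end{equation*}
Every statement about $\vartheta_h^{\mathrm{coef}}$ assumes that $A_{\theta^*}X_0=\lambda X_0$ for an eigenvalue $\lambda$, with $X_0=0$ allowed. This alternative moves both $\theta_2$ and $\theta_0$ by nonzero multiples of $h$, because $\theta_0^*+\lambda>0$.

\begin{thm}\label{th3}
Assume [G] and $\gamma_N\to\gamma\in[0,\infty]$.
\begin{enumerate}
\item[(1)] There is a constant $C$, not depending on $\gamma$, such that for every $x>0$,
\begin{equation*}
\liminf\RR_N\bigl(\vartheta^{\mathrm{damp}}_{x/\sqrt\nu}\bigr)\ge1-Cx\,(1-\sqrt\gamma)_+^{1/2},\qquad
\liminf\RR_N\bigl(\vartheta^{\mathrm{coef}}_{x/\sqrt\nu}\bigr)\ge1-Cx .
\end{equation*}
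\item[(2)] If $\gamma>1$, $a>0$ and $h=(M_1N)^{-1/2-a}$, then $\RR_N(\vartheta_h^{\mathrm{damp}})\to1$ and $\RR_N(\vartheta_h^{\mathrm{coef}})\to1$.
\item[(3)] Suppose that $\gamma>1$ and $\gcd(M_1,M_2)=1$, or that $\gamma_N\ge N^a$ for some $a>0$. Then $\RR_N(\vartheta')\to1$ for every fixed $\vartheta'$ with $\theta'=\theta^*$. If $X_0=0$, this holds for every fixed $\vartheta'$ with $\theta_2'<\gamma\theta_2^*$.
\end{enumerate}
\end{thm}

\begin{rmk}
\begin{itemize}
\item[(i)] Let $M_1\asymp\sqrt N$, so that $\nu\asymp mN$. By Theorem \ref{th1} and part (1), the optimal rate for $\alpha$ is $\sqrt{mN}\log N$ when $\gamma<1$, and this rate is unattainable when $\gamma\ge1$. For $\gamma>1$ the rate is at most $N^{3/4+\oo(1)}$. Part (1) also shows that the term $1/N$ in Theorem \ref{th2}-(2) is unavoidable when $X_0$ is an eigenfunction.
\item[(ii)] On coprime grids, such as $M_2=M_1+1$, the constant $2\pi\theta_2^*$ separates the rates of Theorem \ref{th1} from the failure of uniform consistency.
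\item[(iii)] The arithmetic condition enters because distinct aliases may share an eigenvalue. On a square grid this happens by symmetry whenever $k_1=k_2$. For square grids and $1\le\gamma<\infty$ we do not determine the exact rate.
\end{itemize}
\end{rmk}

\section{Proofs}\label{sec4}
We omit asterisks when only the true parameter is involved. Three elementary bounds will be used repeatedly. The covariance matrix $C_l$ of $(\zeta_l(t_i))_{i=1}^N$ has entries at most $\ee^{-\lambda_l|t_i-t_{i'}|}/(2\lambda_l)$, so its row sums give
\begin{equation}\label{Cl}
\|C_l\|_{\mathrm{op}}\le\frac1{\lambda_l(1-\ee^{-\lambda_l\Delta})}\lesssim|l|^{-2}(1\wedge\delta|l|)^{-2}.
\end{equation}
Since $D_h$ is a difference operator of order $2p$, we have, uniformly in $\theta$,
\begin{equation}\label{De}
|D_he_l^\theta|\lesssim(1\wedge\delta|l|)^{2p}.
\end{equation}
Under [G], the array $Z$ consists of polynomially many centered Gaussian variables with bounded variances, so $\|Z\|_\infty=\Op(\sqrt{\log N})$.

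\subsection{Proof of Theorem \ref{th1}}
The constant $2\pi$ in the threshold comes from the first lemma.

\begin{lem}\label{lem_alias}
Under [G], the following hold uniformly in $k\in\mathbb K$ and $\theta\in\Xi_\theta$.
\begin{enumerate}
\item[(1)] $|l(k,j)|^2\gtrsim Nj$ for $j\ge2$. This needs only $M_1\wedge M_2\gtrsim\sqrt N$.
\item[(2)] $|l(k,j)|=(4M_1M_2j/\pi)^{1/2}+\OO(M_1)$, and for every $J'\ge1$,
\begin{equation}\label{weyl}
\Delta\sum_{j=1}^{J'}\lambda_{l(k,j)}=2\pi\theta_2\,\nu\,(J'/N)^2\bigl(1+\OO(J'^{-1/2})\bigr).
\end{equation}
\item[(3)] The coefficients of $x^r$ in $\Psi_k^\theta$, $1/\Psi_k^\theta$ and $\Psi_k^\theta/\Psi_k^\theta(1)$ are $\OO(\ee^{-cr})$, and so are their first two derivatives in $\theta$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $R=|l(k,j)|$ and $M=M_1\wedge M_2$.

(1) We have $|k_a+2M_aj_a|\ge M|j_a|$ for $a=1,2$. For $j\ge2$ this gives $R\ge M$ and $j\le(2R/M+1)^2\le9R^2/M^2$.

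(2) The rectangles of size $2M_1\times2M_2$ centered at the points $k+2(M_1j_1,M_2j_2)$ tile the plane. Their half diagonal is $R_0=(M_1^2+M_2^2)^{1/2}$. Comparing areas gives $\pi(R-R_0)_+^2\le4M_1M_2j\le\pi(R+R_0)^2$. This is the first claim. It yields $\lambda_{l(k,j)}=4\pi\theta_2M_1M_2j+\OO(M_1^2\sqrt j)$, and we sum over $j$.

(3) By (1), there is $c>0$ such that for $j\ge2$ we have $q_{k,j}\le\ee^{-cj}$ and the first two derivatives of $q_{k,j}$ are $\OO(\ee^{-cj})$. Hence $\log\Psi_k^\theta(x)$ and its first two derivatives in $\theta$ are bounded on the complex disc $|x|\le\ee^c$. Cauchy's estimate finishes the proof.
\end{proof}

The next lemma says that the forecast at the true parameter reproduces $u$, and that every forecast is smooth on $I$.

\begin{lem}\label{lem_forecast}
Assume [G] and [T], and let $N$ be large.
\begin{enumerate}
\item[(1)] $\|u-\Pi_{\theta^*}u\|_\infty$ and $\max_{k,\,i>J}|\iota_{k,i}(\theta^*;u)|$ are at most $\epsilon\,\ee^{-N}\|X_0\|$.
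\item[(2)] For every array $f$, $\theta\in\Xi_\theta$, $i\ge i_0$ and $j,h\in\{1,2\}$, pointwise in $\by$,
\begin{equation*}
|\nabla^j(\Pi_\theta f)_i|\le L_NN^{-j}\|f\|_\infty,\qquad |D_h(\Pi_\theta f)_i|\le L_NN^{-p}\|f\|_\infty .
\end{equation*}
\end{enumerate}
\end{lem}

\begin{proof}
(1) Fix $k$ and drop it from the notation. Let $a_i=\FF^{\bk^*}u_i$. By \eqref{alias}, for $i>J$,
\begin{equation*}
\Phi(B)a_i=\sum_{j>J}\pm\langle X_0,e_{l(k,j)}\rangle\,q_j^{\,i-J}\prod_{j'=1}^J(q_j-q_{j'}).
\end{equation*}
Here $|q_j-q_{j'}|\le q_{j'}$ and $\sum_{j>J}q_j^2\lesssim1$. The Schwarz inequality, \eqref{weyl} and [T] give
\begin{equation*}
|\Phi(B)a_i|\lesssim\|X_0\|\prod_{j'=1}^Jq_{j'}\le\|X_0\|\,\epsilon\exp(-c\nu\tau_N^2).
\end{equation*}
The sequence $a_i-\widetilde a_i$ vanishes for $i\le J$ and satisfies $\Phi(B)(a_i-\widetilde a_i)=\Phi(B)a_i$ for $i>J$. The coefficients of $1/\Phi$ are bounded by Lemma \ref{lem_alias}-(3), and so is $1/\Psi(1)$. Thus $|a_i-\widetilde a_i|\lesssim N\max_{i'>J}|\Phi(B)a_{i'}|$. We sum over the polynomially many $k$ and use $\nu\tau_N^2\gtrsim N^2/\log^2N$.

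(2) Let $\|f\|_\infty=1$. Extend $\widetilde a_{k,i}$ by zero to $i\le0$, and set $c_i=\Psi_k(B)\widetilde a_{k,i}$. Then $|c_i|\lesssim1$ for $i\le J$, and \eqref{forecast} gives $c_i=q_{k,1}^{i-J}c_J$ for $i\ge J$. In $\widetilde a_{k,i}=\Psi_k(B)^{-1}c_i$, split the sum at the lag $N/(2\log N)$. Lemma \ref{lem_alias}-(3) yields, for $i\ge i_0$ and $j\in\{0,1,2\}$,
\begin{equation*}
|\nabla^j\widetilde a_{k,i}|\lesssim(|k|^2/N)^j\,\ee^{-c|k|^2/\log N}+\ee^{-cN/\log N}.
\end{equation*}
Both claims follow by summing over $k\in\mathbb K$, using \eqref{De} for the second.
\end{proof}

We now control the minimization over $\theta$. A net of mesh $\epsilon$ in $\Xi_\theta$ would cost $\log(1/\epsilon)$, which may be as large as the statistic itself. We use instead that $\Pi_\theta$ is polynomial in four functions of $\theta$.

\begin{lem}\label{lem_profile}
Assume [G] and [T]. Let $T$ be a deterministic linear map from arrays to $\mathbb R^d$, where $d\ge2$, and $d$ and $\|T\|_{\mathrm{op}}$ are bounded by powers of $N$. Suppose that the covariance matrix of $TZ$ has bounded spectral norm and that
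\begin{equation}\label{hyp}
\sup_{\theta\in\Xi_\theta}\bigl(|T\Pi_\theta Z|+|TZ\cdot T\Pi_\theta Z|\bigr)=\Op(L_N).
\end{equation}
Then $\epsilon^{-2}S(T)=|TZ|^2+\Op(L_N)$, uniformly for bounded $\|X_0\|$.
\end{lem}

\begin{proof}
Put $U=TZ$, $v_\theta=\epsilon^{-1}T(u-\Pi_\theta u)$ and $r_\theta=T\Pi_\theta Z$. The vector $v_\theta$ is deterministic. We first show that
\begin{equation}\label{width}
Y:=\sup_{\theta:\,v_\theta\ne0}\frac{|U\cdot v_\theta|}{|v_\theta|}=\Op(\sqrt{\log N}),
\end{equation}
where an empty supremum is zero. Let
\begin{equation*}
x=\bigl(\ee^{\kappa/(2M_1)},\ \ee^{\eta/(2M_2)},\ \ee^{-\pi^2\theta_2\Delta},\ \ee^{-\lambda_{1,1}\Delta}\bigr).
\end{equation*}
Then $q_{k,j}=x_3^{|l(k,j)|^2-2}x_4$. For $\by,\by'\in\mathbb G$, the factor $\ee^{(\kappa+\eta)/2}\ee^{\bk\cdot(\by'-\by)/2}$ is a monomial in $x_1,x_2$. By \eqref{forecast} and Lemma \ref{lem_alias}-(2), it follows that $\ee^{(\kappa+\eta)/2}v_\theta=P(x)$ for a polynomial map $P:\mathbb R^4\to\mathbb R^d$ of degree at most $N^C$.

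We use the following form of Warren's bound \cite[Theorem 6.2.1]{Mat}: $K\ge4$ real polynomials of degree at most $g$ in four variables realize at most $(CKg)^4$ sign vectors in $\{-1,0,1\}^K$. Apply it to the polynomials $P_a$ and $d^2P_a^2-j^2|P|^2$ for $1\le a,j\le d$. There are at most $N^C$ sign vectors. At two points with the same sign vector and $P\ne0$, the unit vectors $P/|P|$ differ by at most $1/d$ in each coordinate. Hence $Y$ is at most $d^{-1/2}|U|$ plus the largest modulus of $N^C$ centered Gaussian variables with bounded variances. This proves \eqref{width}, with constants that do not depend on $X_0$ or $\epsilon$.

Now
\begin{equation*}
\epsilon^{-2}|T(X-\Pi_\theta X)|^2-|U|^2=|v_\theta-r_\theta|^2+2U\cdot v_\theta-2U\cdot r_\theta .
\end{equation*}
Since $|U\cdot v_\theta|\le Y(|v_\theta-r_\theta|+|r_\theta|)$, the right side is at least $-Y^2-2Y|r_\theta|-2|U\cdot r_\theta|$ for every $\theta$. At $\theta=\theta^*$ it is $\Op(L_N)$, because $|v_{\theta^*}|\le N^C\ee^{-N}\|X_0\|$ by Lemma \ref{lem_forecast}-(1). These two bounds prove the lemma.
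\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th1}}]
Let $T=\delta^{-\alpha}T_j$ with $1\le j\le5$. Its target has dimension $d\asymp N^2$. By Lemma \ref{lem_cov} below, the covariance matrix $\Sigma$ of $TZ$ has bounded spectral norm. Hence $|TZ|=\Op(N)$ and $\VV[|TZ|^2]=2\operatorname{tr}\Sigma^2\lesssim N^2$. Lemma \ref{lem_forecast}-(2) gives
\begin{equation*}
\sup_\theta|T\Pi_\theta Z|\le L_NN^{1+\alpha/2-p}\|Z\|_\infty=\Op(N^{-2}),
\end{equation*}
so \eqref{hyp} holds. By Lemma \ref{lem_profile}, $\epsilon^{-2}\delta^{-2\alpha}S_j=\EE|TZ|^2+\Op(N)$. Lemma \ref{lem_mean} below and $H(\bk)\asymp N^2$ now yield
\begin{equation}\label{Sj}
S_j=\frac{\epsilon^2\delta^{2\alpha}H(\bk)\phi(\alpha,0)}{\theta_2}\bigl(c_j+\Op(1/N)\bigr),
\end{equation}
where
\begin{equation*}
(c_1,\dots,c_5)=\bigl(1,\ 4^\alpha,\ \varrho(\alpha,\theta_2\Delta/\delta^2),\ \ee^{-\kappa v_1},\ \ee^{-\eta v_2}\bigr).
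\end{equation*}
Since $v_1,v_2\to b'$, the estimators $\widetilde\alpha$ and $\widehat\bk$ have errors $\Op(1/N)$. The ratio $\Delta/\delta^2$ stays in a compact subset of $(0,\infty)$ and $\pd_x\varrho>0$. The implicit function theorem therefore gives the same bound for $\widehat\theta_2$, and then for $\widehat\theta_1$ and $\widehat\eta_1$.

The function $\log H$ is Lipschitz uniformly in $N$. By \eqref{alphahat} and \eqref{Sj}, we obtain $2\widehat\alpha\log\delta=2\alpha\log\delta+\Op(1/N)$. As $\sqrt{mN}\asymp N$, this proves the rates. All constants are uniform for bounded $\|X_0\|$ and on any small neighborhood of $\vartheta^*$, where [T] holds with a common margin.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}
For fixed $k$, write $\FF_k^{\bk^*}Z_i=\mu_k^{-\alpha/2}\zeta_k(t_i)+\chi_{k,i}$, where $\chi_k$ collects the terms $j\ge2$ in \eqref{alias}. The sequence $\chi_k$ is independent of $\zeta_k$. By \eqref{Cl} and Lemma \ref{lem_alias}-(1),
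\begin{equation}\label{chi}
\|\mathsf{Cov}(\chi_k)\|_{\mathrm{op}}\lesssim\sum_{j\ge2}(Nj)^{-1-\alpha}\lesssim N^{-1-\alpha}.
\end{equation}

\begin{proof}[\textbf{Proof of (1)}]
We use Le Cam's discretization device. By the proof of Theorem \ref{th1}, with probability arbitrarily close to one $\overline\bk$ belongs to a deterministic set of boundedly many points within $\OO(1/N)$ of $\bk^*$. It therefore suffices to prove the expansion \eqref{mu_exp} below with $\overline\bk$ replaced by a deterministic sequence $\bk_N=\bk^*+\OO(1/N)$.

Let $T=T_{\bk_N}$ and $\sigma^2=\mu_{1,1}^{-\alpha}$. We have $TZ=U^{(1)}+U^{(2)}+U^{(3)}$, where
\begin{equation*}
U_i^{(1)}=\sigma\sqrt N\,\nabla\zeta_{1,1}(t_i),\qquad U_i^{(2)}=\sqrt N\,\nabla\chi_{1,1,i},\qquad U^{(3)}=(T-T_{\bk^*})Z .
\end{equation*}
Write $\zeta=\zeta_{1,1}$ and $w=w_{1,1}$. Then $\nabla\zeta(t_i)=\nabla w(t_i)-\lambda_{1,1}\Delta\zeta(t_{i-1})$ up to an error $\OO(\Delta^{3/2})$ in $L^2(\PP)$. Hence the covariance matrix of $U^{(1)}$ has bounded norm. Since $\sum_i\zeta(t_{i-1})\nabla w(t_i)=\Op(1)$, we also get
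\begin{equation*}
|U^{(1)}|^2=\sigma^2N\sum_{i\in I}(\nabla w(t_i))^2+\Op(1).
\end{equation*}

By \eqref{chi}, the covariance matrix of $U^{(2)}$ has norm $\OO(N^{-\alpha})$. So $|U^{(2)}|^2$ and the centered variable $U^{(1)}\cdot U^{(2)}$ have variances $\oo(N)$. For the aliases $l\ne(1,1)$ and $i\in I$,
\begin{equation*}
\EE(\nabla\zeta_l(t_i))^2=\frac{1-\ee^{-\lambda_l\Delta}}{\lambda_l}\bigl(1+\OO(\ee^{-cN/\log N})\bigr).
\end{equation*}
As $|l|^2\gtrsim N$, replacing $\mu_l$ and $\lambda_l$ by $\pi^2|l|^2$ and $\theta_2\pi^2|l|^2$ causes a relative error $\OO(1/N)$. Thus $\EE(U_i^{(2)})^2=\mathfrak b_N(\alpha,\theta_2)+\OO(1/N)$. Here $\mathfrak b_N$ and its gradient are bounded near the true value, by Lemma \ref{lem_alias}-(1).

The functional $\FF_{1,1}^{\bk_N}-\FF_{1,1}^{\bk^*}$ is a grid average with weights $\OO(1/N)$. Therefore
\begin{equation*}
\EE|U^{(3)}|^2\lesssim\max_{i,\by}\EE(\nabla Z_i(\by))^2\lesssim\sum_l\mu_l^{-\alpha}(\Delta\wedge\lambda_l^{-1})\to0,
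\end{equation*}
and $U^{(3)}$ changes $|TZ|^2$ by $\op(\sqrt N)$. These bounds also show that the covariance matrix of $TZ$ has bounded norm.

To check \eqref{hyp}, put $a_i=\FF_{1,1}^{\bk_N}Z_i$ and $c_i=\FF_{1,1}^{\bk_N}(\Pi_\theta Z)_i$. Lemma \ref{lem_forecast}-(2) gives $|T\Pi_\theta Z|\le L_N\|Z\|_\infty$. Together with summation by parts, it also gives
\begin{equation*}
|TZ\cdot T\Pi_\theta Z|=N\Bigl|\sum_{i\in I}\nabla a_i\nabla c_i\Bigr|
\lesssim N\|Z\|_\infty\Bigl(\max_{i\in I}|\nabla c_i|+\sum_{i\in I}|\nabla^2c_i|\Bigr)\le L_N\|Z\|_\infty^2 .
\end{equation*}
Lemma \ref{lem_profile} and Theorem \ref{th1} now yield
\begin{equation}\label{mu_exp}
\sqrt N(\widehat\sigma^2-\sigma^2)=\sigma^2Q_N+\op(1),\qquad
Q_N=\frac{\sqrt N}{|I|}\sum_{i\in I}\bigl(N(\nabla w(t_i))^2-1\bigr).
\end{equation}
Since $\widehat\alpha-\alpha=\op(N^{-1/2})$, we get $\sqrt N(\widehat\mu_0-\mu_0)=-\mu_{1,1}Q_N/\alpha+\op(1)$. Finally, $Q_N\dto\mathrm N(0,2/(1-\tau))$.
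\end{proof}

For parts (2) and (3), we introduce
\begin{equation*}
G_k(\theta,t)=\bigl\langle(A_\theta-A_{\theta^*})u_t,e_k^\theta\bigr\rangle_\theta,\qquad
V_\infty(\theta)=\sum_{k\in\KK}\mu_k^\alpha\int_\tau^1G_k(\theta,t)^2\dd t .
\end{equation*}
Both $u_t$ and $e_k^\theta$ vanish on $\pd D$, so integration by parts moves all derivatives off $u_t$. Hence $G_k$ and its derivatives in $\theta$ are continuous on $\Xi_\theta\times[0,1]$. We have $G_k(\theta^*,t)=0$ and $\pd_\theta G_k(\theta^*,t)=-\bb_k(t)$, so $\pd_\theta^2V_\infty(\theta^*)=2\JJ$. Let
\begin{equation*}
\xi=\sum_{k\in\KK}\mu_k^{\alpha/2}\int_\tau^1\bb_k(t)\,\dd w_k(t)\sim\mathrm N(0,\JJ).
\end{equation*}

\begin{lem}\label{lem_contrast}
Under the assumptions of Theorem \ref{th2}, $V$ and its first two derivatives converge in probability, uniformly on $\Xi_\theta$, to those of $V_\infty$. Moreover, $\epsilon^{-1}\pd_\theta V(\theta^*)=-2\xi+\op(1)$.
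\end{lem}

\begin{proof}
To a block $I_j=\{i'+1,\dots,i''\}$ we attach the interval $(t_{i'},t_{i''}]$. Let $g_k(\theta;f)\in L^2(0,1)$ be equal to $(N/|I_j|)\sum_{i\in I_j}\iota_{k,i}(\theta;f)$ on this interval, and to zero on $(0,t_{i_0}]$. Then
\begin{equation}\label{Vg}
V(\theta)=\sum_{k\in\KK}\widehat\mu_k^{\,\widehat\alpha}\,\bigl\|g_k(\theta;u)+\epsilon g_k(\theta;Z)\bigr\|_{L^2(0,1)}^2 .
\end{equation}
Let $\psi_r$ be the coefficients of $\Psi_k^\theta/\Psi_k^\theta(1)$, which sum to one. With $a_i=\FF_k^\bk f_i$,
\begin{align}
\iota_{k,i}(\theta;f)&=\sum_{r=0}^{J-1}\psi_r(a_{i-r}-q_{k,1}a_{i-r-1}),\label{iota}\\
\sum_{i\in I_j}\iota_{k,i}(\theta;f)&=\sum_{r=0}^{J-1}\psi_r\Bigl(a_{i''-r}-a_{i'-r}+(1-q_{k,1})\sum_{i\in I_j}a_{i-r-1}\Bigr).\label{tele}
\end{align}

\textit{The deterministic part.} By the eigenfunction expansion, each space-time derivative of $u_t$ is $\OO(t^{-C})$ uniformly on $\overline D$. By Lemma \ref{lem_alias}-(3), the lags $r>N/\log N$ contribute $\OO(N^C\ee^{-cN/\log N})$ to \eqref{iota}. For the other lags and $i\in I$, we have $t_{i-r-1}\ge1/\log N$. Taylor's formula in time and a Riemann sum estimate in space then give, for $t\in(t_{i-1},t_i]$,
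\begin{equation*}
N(a_{i-r}-q_{k,1}a_{i-r-1})=\bigl\langle(\pd_t+\lambda_k^\theta)u_t,e_k^\theta\bigr\rangle_\theta+\OO\bigl(L_N(N^{-1/2}+r/N)\bigr).
\end{equation*}
The same estimate holds for the first two derivatives in $\theta$. The leading term equals $G_k(\theta,t)$, because $\pd_tu=-A_{\theta^*}u$ and $A_\theta$ is symmetric for $\langle\cdot,\cdot\rangle_\theta$. We sum against $\psi_r$ and average over the blocks, whose intervals shrink to zero. This shows that $g_k(\theta;u)\to\mathbf 1_{(\tau,1]}G_k(\theta,\cdot)$ in $L^2(0,1)$, with two derivatives and uniformly in $\theta$.

\textit{The noise part.} For $f=Z$, the variable $a_i$ and its first two derivatives are bounded, uniformly in $\theta$, by a constant times the grid average of $|Z_i|$. This average is bounded in $L^2(\PP)$. Also, $1-q_{k,1}$ and its derivatives are $\OO(\Delta)$. By \eqref{tele}, the $L^2(0,1)$ norms of $g_k(\theta;Z)$ and of its first two derivatives are $\Op(n)$, uniformly in $\theta$. Since $n\epsilon\to0$ and the weights in \eqref{Vg} are consistent, the first assertion follows.

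\textit{The gradient at $\theta^*$.} By \eqref{chi} and \eqref{tele}, the sequence $\chi_k$ contributes $\OO(N^{-1/2})$ in $L^2(\PP)$ to each block sum. Next,
\begin{equation*}
\zeta_k(t_i)-q_{k,1}\zeta_k(t_{i-1})=\int_{t_{i-1}}^{t_i}\ee^{-\lambda_k(t_i-s)}\dd w_k(s).
\end{equation*}
The sum of these terms over $I_j-r$ differs from $w_k(t_{i''})-w_k(t_{i'})$ by $\OO(\sqrt{(r+1)\Delta})$ in $L^2(\PP)$. Thus, with an error $\OO(N^{-1/2})$ in $L^2(\PP)$,
\begin{equation*}
\sum_{i\in I_j}\iota_{k,i}(\theta^*;Z)\quad\text{equals}\quad\mu_k^{-\alpha/2}\bigl(w_k(t_{i''})-w_k(t_{i'})\bigr).
\end{equation*}
The deterministic step function $F_N=\pd_\theta g_k(\theta^*;u)$ converges to $-\mathbf 1_{(\tau,1]}\bb_k$ in $L^2(0,1)$. Consequently,
\begin{align*}
\int_0^1F_N\,g_k(\theta^*;Z)\,\dd t&=\mu_k^{-\alpha/2}\int_0^1F_N\,\dd w_k+\Op(nN^{-1/2})\\
&=-\mu_k^{-\alpha/2}\int_\tau^1\bb_k\,\dd w_k+\op(1).
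\end{align*}
Differentiate \eqref{Vg} at $\theta^*$. The terms containing the undifferentiated $g_k(\theta^*;u)$ are $\op(\epsilon)$ by Lemma \ref{lem_forecast}-(1). The term quadratic in $Z$ is $\Op(n^2\epsilon^2)=\op(\epsilon)$. The remaining term is $-2\epsilon\xi+\op(\epsilon)$ by the last display.
\end{proof}

The variables $\xi$ and $Q_N$ are sums of independent contributions from the intervals $(t_{i-1},t_i]$, with fourth moments $\OO(N^{-2})$. They are uncorrelated, since one is odd and the other is even in the Wiener processes. By Lyapunov's theorem, they are jointly asymptotically normal and independent. It remains to express the estimation errors through $\xi$.

\begin{proof}[\textbf{Proof of (2)}]
We have $V_\infty(\theta_0,\theta_1^*,\eta_1^*,\theta_2^*)=\JJ_{00}(\theta_0-\theta_0^*)^2$ with $\JJ_{00}>0$. With probability tending to one, $V(\widehat\theta)\le V(\theta_0^*,\widehat\theta_1,\widehat\eta_1,\widehat\theta_2)$, and the right side is $\op(1)$. Lemma \ref{lem_contrast} and Theorem \ref{th1} show that $\widehat\theta$ is consistent. We expand the equation $\pd_{\theta_0}V(\widehat\theta)=0$ around $\theta^*$ and use Theorem \ref{th1} for the other three coordinates. This gives
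\begin{equation*}
\widehat\theta_0-\theta_0^*=\epsilon\bigl(\xi_0/\JJ_{00}+\op(1)\bigr)+\Op(1/N),
\end{equation*}
where $\xi_0$ is the first coordinate of $\xi$. Both claims follow.
\end{proof}

\begin{proof}[\textbf{Proof of (3)}]
Suppose that $\JJ$ is positive definite. By (2), with probability tending to one, the shrinking ball in the definition of $\check\theta$ contains the ball of half its radius around $\theta^*$. On the larger ball the Hessian of $V$ is $2\JJ+\op(1)$. The inequality $V(\check\theta)\le V(\theta^*)$ and Taylor's formula give $|\check\theta-\theta^*|\lesssim|\pd_\theta V(\theta^*)|=\Op(\epsilon)$. Hence $\check\theta$ is an interior critical point with probability tending to one, and $\epsilon^{-1}(\check\theta-\theta^*)=\JJ^{-1}\xi+\op(1)$.

It remains to prove positive definiteness. The kernels of $\JJ$ decrease as $\KK$ grows, so it suffices to show that a vector $\theta'\in\mathbb R^4$ in all of them is zero. Define $A_{\theta'}$ by the formula in \eqref{spde}. Since $\theta'\cdot\bb_k(t)=-\langle A_{\theta'}u_t,e_k\rangle$, we have $A_{\theta'}u_t=0$ for $\tau<t<1$. Write $u_t=\sum_\lambda\ee^{-\lambda t}\varphi_\lambda$, where the $\varphi_\lambda$ are the nonzero components of $X_0$ in the eigenspaces. Uniqueness of Dirichlet series gives $A_{\theta'}\varphi_\lambda=0$ for each $\lambda$.

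The operator $A_{\theta'}-(\theta_2'/\theta_2^*)A_{\theta^*}$ has the form $c_1\pd_y+c_2\pd_z+c_0$. Hence
\begin{equation*}
(c_1\pd_y+c_2\pd_z)\varphi_\lambda+(c_0+\lambda\theta_2'/\theta_2^*)\varphi_\lambda=0 .
\end{equation*}
If $(c_1,c_2)\ne0$, solving this equation along lines starting from $\pd D$ gives $\varphi_\lambda=0$. So $c_1=c_2=0$ and $c_0+\lambda\theta_2'/\theta_2^*=0$. By assumption this holds for two different $\lambda$. Therefore $\theta_2'=c_0=0$, and $\theta'=0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}
In the preceding proofs, [G] and [T] were needed only for the statements about $\Pi_\theta$ and $\Psi_k^\theta$. All other estimates use just $M_1\wedge M_2\gtrsim\sqrt N$. Three changes are required.

First, the derivatives of $u_t$ are $\OO(L_N)$ for $t\ge1/\log N$. Hence $\epsilon^{-1}\delta^{-\alpha}|T_ju|\le L_NN^{3+\alpha/2-p}\to0$, and \eqref{Sj} remains valid.

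Second, with $\Psi_k^\theta=1$, formula \eqref{alias} and Lemma \ref{lem_alias}-(1) give $\iota_{k,i}(\theta^*;u)=\OO(\ee^{-cN/\log N})$ for $i\in I$. Thus $g_k(\theta^*;u)=\oo(\epsilon)$, as Lemma \ref{lem_contrast} requires.

Third, the entries of $T_{\bk_N}u$ are $N^{-1/2}F(t_i)$ for a function $F$ whose ninth derivative is $\OO(L_N)$ on $[t_{i_0},1]$. By Taylor's formula, $\epsilon^{-1}T_{\bk_N}u$ lies within $\epsilon^{-1}L_NN^{-3}\le L_N/N$ of the piecewise polynomials. That space has dimension $\OO(N^{1/3})$, so the projection of $T_{\bk_N}Z$ onto it has squared norm $\Op(N^{1/3})$. The new statistic is therefore $\epsilon^2(|T_{\bk_N}Z|^2+\op(\sqrt N))$, and \eqref{mu_exp} follows as before. \qed

\subsection{Proof of Theorem \ref{th3}}
We will construct a random initial value that hides the noise. Aliases with equal eigenvalues produce the same array, so we first count them. Fix $a_0\in(0,1/2)$. Call $k\in\mathbb K$ \emph{regular} if at most $N^{1-a_0}$ pairs among $l(k,1),\dots,l(k,2N)$ have equal norms. Let $\lambda'_{k,0}<\lambda'_{k,1}<\cdots$ be the distinct values of $\lambda_{l(k,j)}$, and put
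\begin{equation*}
\Lambda_k(J')=\Delta\sum_{j=0}^{J'}\lambda'_{k,j}.
\end{equation*}

\begin{lem}\label{lem_count}
Assume [G].
\begin{enumerate}
\item[(1)] At most $M_1N^{a_0+\oo(1)}$ indices $k$ are not regular. If $\gcd(M_1,M_2)=1$, every $k$ is regular for large $N$.
\item[(2)] $\Lambda_k(J')\le2\pi\theta_2\nu\bigl((J'/N)^2+\oo(1)\bigr)$ uniformly over regular $k$ and $J'\le N$. Moreover, $\Lambda_k(N)\le\nu N^{\oo(1)}$ uniformly over all $k$.
\end{enumerate}
\end{lem}

\begin{proof}
A positive integer not exceeding $N^C$ has $N^{\oo(1)}$ divisors and $N^{\oo(1)}$ representations as a sum of two squares \cite[Theorems 315 and 338]{HW}.

(1) Write two points of $k+2M_1\mathbb Z\times2M_2\mathbb Z$ as $(n_1,n_2)\pm(M_1d_1,M_2d_2)$, with integers $n_a\equiv k_a\pmod{M_a}$ and $(d_1,d_2)\ne0$. These four integers determine $k$ and the pair. The two norms are equal exactly when
\begin{equation}\label{dioph}
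M_1d_1n_1+M_2d_2n_2=0 .
\end{equation}
Since $0<k_a<M_a$, we have $n_1n_2\ne0$, and then $d_1d_2\ne0$. For the first $2N$ aliases, Lemma \ref{lem_alias}-(2) gives $|d_1|\lesssim\sqrt N$ and $|n_1|\lesssim M_1\sqrt N$. Given $(d_1,n_1)$, the divisor bound leaves $N^{\oo(1)}$ choices of $(d_2,n_2)$. The total number of pairs over all $k$ is thus at most $M_1N^{1+\oo(1)}$. This proves the first claim.

Now let $M_1$ and $M_2$ be coprime, and fix $k$ and $d_1$. Put $g=\gcd(d_1,M_2)$. By \eqref{dioph}, $M_2/g$ divides $n_1$. Together with $n_1\equiv k_1\pmod{M_1}$, this determines $n_1$ modulo $M_1M_2/g$. Since $M_2\gtrsim\sqrt N$, there are $\OO(g)$ choices of $n_1$. Finally,
\begin{equation*}
\sum_{0<|d_1|\le C\sqrt N}\gcd(d_1,M_2)\le\sum_{g\mid M_2}g\cdot\frac{2C\sqrt N}g=N^{1/2+\oo(1)} .
\end{equation*}
So each $k$ has at most $N^{1/2+\oo(1)}\le N^{1-a_0}$ pairs.

(2) If $k$ is regular, its first $J'+1+\lceil N^{1-a_0}\rceil$ aliases have at least $J'+1$ distinct norms. For any $k$, the bound on sums of two squares shows that the first $N^{1+\oo(1)}$ aliases have at least $N+1$ distinct norms. Apply \eqref{weyl} in both cases.
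\end{proof}

Choose $\widetilde e_{k,j}=\pm e_l$, where $l$ is an alias of $k$ with eigenvalue $\lambda'_{k,j}$ and the sign makes $\widetilde e_{k,j}=e_k$ on $\mathbb G$. Given integers $0\le J_k\le N$, consider the functions
\begin{equation}\label{pert}
\varphi=\sum_{k\in\mathbb K}\sum_{j=0}^{J_k}x_{k,j}\widetilde e_{k,j},\qquad\text{where }\sum_{j=0}^{J_k}x_{k,j}=0\text{ for each }k .
\end{equation}
They vanish on $\mathbb G$. Let $E_\theta$ be the linear space of the arrays $(\ee^{-t_iA_\theta}\varphi(\by))_{i,\by}$.

\begin{lem}\label{lem_hide}
Assume [G]. The space $E_\theta$ has dimension $\sum_kJ_k$. Suppose that $\theta^*$ and $\theta'$ give the same array $u$ and the same space $E$. Suppose also that, for both parameters and some $c>0$,
\begin{equation}\label{room}
\Lambda_k(J_k)\le\log(1/\epsilon)-c\nu\qquad\text{whenever }J_k>0 .
\end{equation}
Let $P$ be the orthogonal projection onto $E^\perp$, and let $Z'$ be the noise array under $\vartheta'$. Then
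\begin{equation*}
\RR_N(\vartheta')\ge1-\mathrm{TV}(PZ,PZ')-\oo(1),
\end{equation*}
where $\mathrm{TV}$ is the total variation distance between the laws.
\end{lem}

\begin{proof}
Let $f$ be the array generated by \eqref{pert}. Fix $k$ and put $r_j=\exp(-\lambda'_{k,j}\Delta)$. The sum $\sum_jx_{k,j}r_j^i$ equals $0$ for $i=0$ and $\FF_k^\bk f_i$ for $1\le i\le J_k$. This Vandermonde system is invertible, which gives the dimension. Lagrange interpolation gives Gautschi's bound \cite{Gau},
\begin{equation*}
|x_{k,j}|\le\max_i|\FF_k^\bk f_i|\prod_{j'\ne j}\frac{1+r_{j'}}{|r_j-r_{j'}|}.
\end{equation*}
Distinct eigenvalues differ by at least $\pi^2\theta_2$, so $|r_j-r_{j'}|\gtrsim r_{j'}/N$. The product is therefore at most $(CN)^N\exp\Lambda_k(J_k)$. The number of terms in \eqref{pert} and the eigenvalues involved are bounded by powers of $N$, and $N\log N=\oo(\nu)$. By \eqref{room}, for large $N$,
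\begin{equation*}
\|A_\theta^s\varphi\|\le\epsilon^{-1}\ee^{-c\nu/2}|f| .
\end{equation*}

Let $\Upsilon$ be a standard Gaussian vector in $E$, independent of the Wiener processes. Under each hypothesis, take the initial value $X_0+\varphi$, where $\varphi$ generates $f=\epsilon\,\ee^N\Upsilon$. By the last display, it belongs to the corresponding set $\mathcal B_\theta$ with probability tending to one. The data under the two mixtures are
\begin{equation*}
u+\epsilon(\ee^N\Upsilon+Z)\qquad\text{and}\qquad u+\epsilon(\ee^N\Upsilon+Z').
\end{equation*}
Translating $\ee^N\Upsilon$ by $v\in E$ changes its law by at most $\ee^{-N}|v|$ in total variation. Conditioning on $Z$ gives
\begin{equation*}
\mathrm{TV}(\ee^N\Upsilon+Z,\ \ee^N\Upsilon+PZ)\le\ee^{-N}\EE|Z|\to0,
\end{equation*}
and the same holds for $Z'$. The two mixtures are thus within $\mathrm{TV}(PZ,PZ')+\oo(1)$ of each other. The worst case error of a test under each hypothesis is at least its error under the mixture minus $\oo(1)$. This proves the lemma.
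\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th3}}]
Let $\vartheta'$ be $\vartheta_h^{\mathrm{damp}}$ or $\vartheta_h^{\mathrm{coef}}$ with $h\to0$. By Lemma \ref{lem_compare} below, the eigenvalues of the covariance of $PZ'$ relative to that of $PZ$ on $E^\perp$ are $1+\OO(h)$. The Kullback--Leibler divergence is then $\OO(h^2\dim E^\perp)$, and Pinsker's inequality gives
\begin{equation}\label{TV}
\mathrm{TV}(PZ,PZ')\le Ch\sqrt{\dim E^\perp}.
\end{equation}
Both alternatives leave $u$ and $\bk$ unchanged. For $\vartheta_h^{\mathrm{coef}}$ this follows from $A_{\theta'}=A_{\theta^*}+h(A_{\theta^*}-\lambda)$.

(1) Taking all $J_k=0$ in Lemma \ref{lem_hide} gives the second inequality, and the first when $\gamma=0$. For $\gamma>0$, fix $0<t<1\wedge\sqrt\gamma$. Take $J_k=\lfloor tN\rfloor$ for regular $k$ and $J_k=0$ otherwise. By Lemma \ref{lem_count}, condition \eqref{room} holds and $\dim E^\perp\le(1-t+\oo(1))\nu$. Apply Lemma \ref{lem_hide} and \eqref{TV}, and let $t\uparrow1\wedge\sqrt\gamma$.

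(2) Choose $a_0\le a$. Take $J_k=N$ for regular $k$ and $J_k=0$ otherwise. Condition \eqref{room} holds for both parameters, since $\gamma>1$ and $\theta_2'\to\theta_2^*$. The space $E_\theta$ consists of all arrays $\sum_{k\text{ regular}}a_{k,i}e_k$, so it depends on $\theta$ only through $\bk$. By Lemma \ref{lem_count}, $\dim E^\perp\le M_1N^{1+a_0+\oo(1)}$. Hence the bound \eqref{TV} tends to zero.

(3) Take $J_k=N$ for every $k$. In each of the stated cases, Lemma \ref{lem_count} gives \eqref{room} for both parameters. The array $u$ is common to them, because $\theta'=\theta^*$ or $X_0=0$. Now $E$ is the space of all arrays, so $P=0$ and Lemma \ref{lem_hide} gives $\RR_N(\vartheta')\to1$.
\end{proof}

\subsection{Auxiliary results}
In the first two lemmas, $h\in\{1,2\}$ and $\by$ ranges over the points of $\mathbb T$ with $\by\pm(2p\delta,0)\in[b,1-b]^2$.

\begin{lem}\label{lem_mean}
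Uniformly in $\by$, $t\ge1/\log N$ and $s\in\{0,\Delta\}$,
\begin{equation*}
\EE\bigl[D_hZ_t(\by)D_hZ_{t+s}(\by)\bigr]=\frac{\ee^{-\bk\cdot\by}(h\delta)^{2\alpha}}{\theta_2}\Bigl\{\phi\Bigl(\alpha,\frac{\theta_2s}{(h\delta)^2}\Bigr)+\OO(\delta^2)\Bigr\}.
\end{equation*}
\end{lem}

\begin{proof}
The left side is $\sum_lc_l(D_he_l(\by))^2$. We compare $c_l$ with $c_l^0$, where
\begin{equation*}
c_l=\frac{\ee^{-\lambda_ls}-\ee^{-\lambda_l(2t+s)}}{2\lambda_l\mu_l^\alpha},\qquad
c_l^0=\frac{\ee^{-\theta_2\pi^2|l|^2s}}{2\theta_2(\pi|l|)^{2+2\alpha}} .
\end{equation*}
We have $|c_l-c_l^0|\lesssim|l|^{-2-2\alpha}(|l|^{-2}+\delta^2+\ee^{-c|l|^2/\log N})$. By \eqref{De} and $4p>2\alpha+2$, replacing $c_l$ by $c_l^0$ costs $\OO(\delta^{2\alpha+2})$.

The new sum is obtained by applying $D_h$ in each variable to $\ee^{-\bk\cdot(\by+\by')/2}K(\by,\by')$ and setting $\by'=\by$. Here
\begin{equation*}
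K(\by,\by')=\sum_lc_l^0s_l(\by)s_l(\by')=\frac1{2\theta_2\Gamma(1+\alpha)}\int_0^\infty v^\alpha P^D_{v+\theta_2s}(\by,\by')\,\dd v,
\end{equation*}
and $P^D$ is the Dirichlet heat kernel of $\pd_y^2+\pd_z^2$ on $D$. All spatial derivatives of $P_v^D$ decay exponentially for $v\ge1$. By the method of images, the difference between $P_v^D$ and the heat kernel of $\mathbb R^2$ has bounded derivatives of each order for $\by,\by'\in[b,1-b]^2$ and bounded $v$. We may therefore restrict the integral to $v\le1$ and use the heat kernel of $\mathbb R^2$, with an error $\OO(\delta^{4p})$. Fourier inversion then gives
\begin{equation*}
\frac{\ee^{-\bk\cdot\by}}{8\pi^2\theta_2}\int_{\mathbb R^2}\Bigl(4\sin^2\frac{h\delta\omega_1}2+4\sinh^2\frac{h\delta\kappa}4\Bigr)^{2p}\ee^{-\theta_2s|\omega|^2}\int_0^1\frac{v^\alpha\ee^{-v|\omega|^2}}{\Gamma(1+\alpha)}\,\dd v\,\dd\omega,
\end{equation*}
where we used $|2-2\cos(x+\ii x')|=4\sin^2(x/2)+4\sinh^2(x'/2)$.

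The region $|\omega|\le1$ contributes $\OO(\delta^{4p})$. On $|\omega|>1$, the inner integral is $|\omega|^{-2-2\alpha}+\OO(\ee^{-|\omega|^2/2})$, and the first factor is
\begin{equation*}
(2-2\cos(h\delta\omega_1))^{2p}+\OO\bigl(\delta^2(1\wedge\delta|\omega|)^{4p-2}\bigr).
\end{equation*}
The error terms integrate to $\OO(\delta^{2\alpha+2})$. Restoring the region $|\omega|\le1$ in the main term costs $\OO(\delta^{4p})$. The change of variables $\omega\mapsto\omega/(h\delta)$ completes the proof.
\end{proof}

\begin{lem}\label{lem_cov}
The covariance matrix of $(\delta^{-\alpha}D_hZ_{t_i}(\by))_{i,\by}$ has bounded spectral norm.
\end{lem}

\begin{proof}
Take real coefficients $a_{i,\by}$, and put $\widehat a_i(l)=\sum_\by a_{i,\by}\ee^{-\bk\cdot\by/2}\ee^{\ii\pi l\cdot\by}$ for $l\in\mathbb Z^2$. The function $\ee^{\bk\cdot\by/2}D_he_l(\by)$ is a combination of the four exponentials $\ee^{\ii\pi(\pm l_1y\pm l_2z)}$ with coefficients $\OO((1\wedge\delta|l|)^{2p})$. By \eqref{Cl} and $4p\ge2\alpha+4$,
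\begin{equation*}
\VV\Bigl[\sum_{i,\by}a_{i,\by}\delta^{-\alpha}D_hZ_{t_i}(\by)\Bigr]\lesssim\delta^2\sum_{l\in\mathbb Z^2}(1+\delta|l|)^{-2-2\alpha}\sum_i|\widehat a_i(l)|^2 .
\end{equation*}
The large sieve inequality \cite{MV} states that $\sum_j|\sum_rc_r\ee^{2\pi\ii jx_r}|^2\le(K+1/d)\sum_r|c_r|^2$ if $j$ runs over $K$ consecutive integers and the $x_r$ are $d$-separated modulo one. Applying it in each coordinate, we find that the sum of $|\widehat a_i(l)|^2$ over a square of side $\lceil1/\delta\rceil$ is $\OO(\delta^{-2}\sum_\by a_{i,\by}^2)$. Tile $\mathbb Z^2$ by such squares. The maxima of $(1+\delta|l|)^{-2-2\alpha}$ over the squares have a bounded sum. The variance is therefore $\OO(\sum_{i,\by}a_{i,\by}^2)$.
\end{proof}

\begin{lem}\label{lem_compare}
Assume [G]. Let $\Sigma$ be the covariance matrix of $Z$ under $\vartheta^*$, and let $\Sigma'$ be that under $\vartheta_h^{\mathrm{damp}}$ or $\vartheta_h^{\mathrm{coef}}$. Then $\Sigma$ is positive definite, and $(1-Ch)\Sigma\preceq\Sigma'\preceq(1+Ch)\Sigma$ as quadratic forms for small $h>0$.
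\end{lem}

\begin{proof}
In the coordinates $\FF_k^{\bk^*}Z_i$ both matrices are block diagonal. The $k$th block of $\Sigma$ is $\sum_l\mu_l^{-\alpha}C_l$, summed over the aliases of $k$. The variables $(1-q_{k,1}B)\zeta_k(t_i)$ are independent with variance $(1-q_{k,1}^2)/(2\lambda_k)$, and $\|1-q_{k,1}B\|_{\mathrm{op}}\le2$. Hence the smallest eigenvalue of each block is at least $N^{-C_1}$ for some $C_1$.

Under $\vartheta_h^{\mathrm{damp}}$, the term with index $l$ is multiplied by $\mu_l^{-h/\log N}$. For $|l|\le N^{C_2}$ this factor is $1+\OO(h)$. By \eqref{Cl}, the remaining terms change the block by a matrix of norm
\begin{equation*}
\OO\Bigl(h\sum_{|l|>N^{C_2}}|l|^{-2-2\alpha}\log|l|\Bigr)=\OO(hN^{-C_1}),
\end{equation*}
provided that $C_2$ is large enough. This proves the claim in the first case.

Under $\vartheta_h^{\mathrm{coef}}$, the eigenvalue $\lambda_l$ becomes $\widetilde\lambda_l=\lambda_l+h(\lambda_l-\lambda)$. A linear combination of the $\zeta_l(t_i)$ has the form $\int_0^1F\,\dd w_l$. Under the alternative, the same combination is $\int_0^1\widetilde F\,\dd w_l$, where
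\begin{equation*}
\widetilde F(t)=F(t)+(\lambda_l-\widetilde\lambda_l)\int_t^1F(v)\ee^{-\widetilde\lambda_l(v-t)}\dd v .
\end{equation*}
Young's inequality gives $\|\widetilde F-F\|_{L^2}\le|\lambda_l-\widetilde\lambda_l|\widetilde\lambda_l^{-1}\|F\|_{L^2}\lesssim h\|F\|_{L^2}$, uniformly in $l$. So each quadratic form $C_l$ changes by a factor $1+\OO(h)$, and we sum over $l$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ADK} Aldroubi, A., Davis, J., and Krishtal, I. (2013). Dynamical sampling: time-space trade-off. {\em Applied and Computational Harmonic Analysis}, 34(3), 495--503.

\bibitem{AGH} Aldroubi, A., Gr\"ochenig, K., Huang, L., Jaming, P., Krishtal, I., and Romero, J.L. (2020). Sampling the flow of a bandlimited function. {\em arXiv:2004.14032}.

\bibitem{BT} Bibinger, M. and Trabs, M. (2020). Volatility estimation for stochastic PDEs using high-frequency observations. {\em Stochastic Processes and their Applications}, 130(5), 3005--3052.

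\bibitem{Bos} Bossert, P. (2024). Parameter estimation for second-order SPDEs in multiple space dimensions. {\em Statistical Inference for Stochastic Processes}, 27(3), 485--583.

\bibitem{Coe} Coeurjolly, J.-F. (2001). Estimating the parameters of a fractional Brownian motion by discrete variations of its sample paths. {\em Statistical Inference for Stochastic Processes}, 4(2), 199--227.

\bibitem{DZ} DeVore, R. and Zuazua, E. (2014). Recovery of an initial temperature from discrete sampling. {\em Mathematical Models and Methods in Applied Sciences}, 24, 2487--2501.

\bibitem{Gau} Gautschi, W. (1962). On inverses of Vandermonde and confluent Vandermonde matrices. {\em Numerische Mathematik}, 4, 117--123.

\bibitem{HW} Hardy, G.H. and Wright, E.M. (2008). {\em An Introduction to the Theory of Numbers}, 6th edition. Oxford University Press.

\bibitem{HT} Hildebrandt, F. and Trabs, M. (2021). Parameter estimation for SPDEs based on discrete observations in time and space. {\em Electronic Journal of Statistics}, 15(1), 2716--2776.

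\bibitem{IL} Istas, J. and Lang, G. (1997). Quadratic variations and estimation of the local H\"older index of a Gaussian process. {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 33(4), 407--436.

\bibitem{KU} Kaino, Y. and Uchida, M. (2021). Adaptive estimator for a parabolic linear SPDE with a small noise. {\em Japanese Journal of Statistics and Data Science}, 4(1), 513--541.

\bibitem{KBG} Katz, R., Batenkov, D., and Giordano, G. (2025). Separation-free exponential fitting with structured noise, with applications to inverse problems in parabolic PDEs. {\em arXiv:2512.14301}.

\bibitem{Mat} Matou\v sek, J. (2002). {\em Lectures on Discrete Geometry}. Springer.

\bibitem{MV} Montgomery, H.L. and Vaughan, R.C. (1973). The large sieve. {\em Mathematika}, 20, 119--134.

\bibitem{PO} Piterbarg, L. and Ostrovskii, A. (1997). {\em Advection and Diffusion in Random Media: Implications for Sea Surface Temperature Anomalies}. Springer.

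\bibitem{TKU24} Tonaki, Y., Kaino, Y., and Uchida, M. (2024). Parameter estimation for a linear parabolic SPDE model in two space dimensions with a small noise. {\em Statistical Inference for Stochastic Processes}, 27(1), 123--179.

\bibitem{TKU26} Tonaki, Y., Kaino, Y., and Uchida, M. (2026). Small dispersion asymptotics for an SPDE in two space dimensions using triple increments. {\em Journal of Statistical Planning and Inference}, 241, 106333.

\bibitem{TKUdamp} Tonaki, Y., Kaino, Y., and Uchida, M. (2026). Estimation for linear parabolic SPDEs in two space dimensions with unknown damping parameters. {\em Japanese Journal of Statistics and Data Science}. arXiv:2504.09872.

\bibitem{TKU} Tonaki, Y., Kaino, Y., and Uchida, M. (2026). Small noise asymptotics for linear parabolic SPDEs in two space dimensions with unknown damping factors. {\em arXiv:2609.11162}.

\bibitem{War} Warren, H.E. (1968). Lower bounds for approximation by nonlinear manifolds. {\em Transactions of the American Mathematical Society}, 133, 167--178.

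\bibitem{ZK} Zhang, Y. and Kileel, J. (2023). Covering number of real algebraic varieties and beyond: improved bounds and applications. {\em arXiv:2311.05116}.
\end{thebibliography}
\end{document}
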